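\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sF}{\mathbf{F}}
\newcommand{\sS}{\mathbf{S}}
\newcommand{\sL}{\mathbf{L}}
\newcommand{\sP}{\mathbf{P}}
\newcommand{\sC}{\mathbf{C}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{result}[theorem]{Result}

\title{The optimal convergence rate guaranteed by a linear ergodicity certificate for stochastic reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Gupta, Briat and Khammash showed that exponential ergodicity of a bimolecular mass-action network can be certified by linear programming. The certificate gives each species a weight $v_i\ge1$, in such a way that the total weight is conserved by the bimolecular reactions, supplied at rate at most $c_1$, and dissipated at relative rate at least $c_2$. It bounds the stationary mean number of molecules by $N=c_1/c_2$, but it leaves the rate of convergence unspecified. We determine the best rate that follows from it. Every certified network converges in total variation at rate at least $c_2\alpha(N)$, where $\alpha(N)$ is the root of an explicit equation and
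\[
\alpha(N)\sim \frac{e^{-\gamma N}}{\Gamma(N+1)}\qquad(N\to\infty),
\]
with $\gamma$ denoting Euler's constant. For every $N>0$ we construct certified switches whose rate is arbitrarily close to this value. We also determine the role of the number of species. Among certified networks with at most $d$ species, and at most two reactants and two products per reaction, the worst-case relaxation time is $c_2^{-1}\exp(\Theta(N\min\{d,\log N\}))$, uniformly for $d\ge10$ and $N\ge100$. The guarantees hold for all values of the bimolecular rate constants, and the examples take these constants to be very large.

\section*{Author Summary}

An ergodic reaction network eventually forgets its initial state. To use this fact in an experiment or a simulation, one needs to know how long the forgetting takes. A standard test for ergodicity returns a turnover time and a bound $N$ on the average number of molecules. We show that these two numbers already limit the memory of the network, and we find the limit exactly. It is roughly $N!$ turnover times, up to a factor exponential in $N$, and there are switches that come as close to it as one wishes. A number of species logarithmic in $N$ is enough for the memory to grow faster than any exponential in $N$. With a fixed number of species and elementary reactions, this is impossible for every network that passes the test.

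\section*{Introduction}

Reaction networks with small populations are modelled by continuous-time Markov chains, usually on an infinite state space. Their stationary behavior is relevant only if the chain is ergodic, and only on time scales longer than its relaxation time. Gupta, Briat and Khammash \cite{GBK} gave a scalable method for the first issue. They look for a linear Foster--Lyapunov function by linear programming, and then obtain exponential ergodicity from a theorem of Meyn and Tweedie \cite{MT93}. The method has been extended to uncertain rate constants \cite{BK} and, recently, to networks with conserved species and more general kinetics \cite{CH}.

The conclusion of \cite{GBK} is that the distance to stationarity decays like $e^{-ct}$ for some $c>0$. The linear program returns a decay rate $c_2$, but this rate governs a bound on the mean, and the distribution may converge much more slowly. Moreover, the program never sees the bimolecular rate constants. It is therefore unclear whether its output implies any value of $c$. Our aim is to find out how far the ergodicity theorem of \cite{GBK} can be improved in this direction.

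Several lines of work are related to this question. Drift and minorization conditions give computable rates for general Markov chains \cite{MT94,Rosenthal,HM}. They need a minorization constant as an additional input, and they are not designed to be exact. Sharp rates are available for stochastically ordered processes \cite{LMT}, but bimolecular networks are in general not ordered. For reaction networks, exponential ergodicity has been studied for first-order systems \cite{Xu,WKJ} and by a path method that uses information on the stationary distribution \cite{ACFK}. The growth of the mixing time with the initial state is studied in \cite{AK,FKY}, and quantitative bounds for bursting models of gene networks are given in \cite{GH}. The lifetime of a switch with few molecules was discussed by Bialek \cite{Bialek}. Rigorous lifetime asymptotics are known for a fixed network as the volume grows \cite{ADE}, or as some rate constants vanish \cite{PDZL}. We know of no earlier result that identifies the worst convergence rate over the class of networks certified in \cite{GBK}, even on a logarithmic scale.

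We identify this rate exactly, for every value of $N=c_1/c_2$. The guarantee comes from a one-dimensional comparison process that controls the total variation distance without any monotonicity assumption. The matching examples are switches in which fast bimolecular reactions remove almost all the noise from degradation. We then ask how many species this mechanism needs, and answer the question up to constant factors in the exponent.

\medskip
\textbf{Reaction networks.} A network has $d$ species and $K$ reactions. In the state $x\in\N_0^d$, reaction $k$ fires at rate $\lambda_k(x)$ and moves the state to $x+\zeta_k$. We require $\lambda_k(x)=0$ when $x+\zeta_k\notin\N_0^d$. Under mass-action kinetics, the constant written above an arrow is the firing rate if there is no reactant, the rate per molecule if there is one reactant, and the rate per ordered pair of distinct molecules of the indicated species if there are two. For instance, $\sS+\sS\xrightarrow{\kappa}\sS$ has propensity $\kappa x(x-1)$. A mass-action network is \emph{binary} if each reaction has at most two reactant molecules and at most two product molecules.

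\medskip
\textbf{Convergence rates.} Let $p_x(t)$ be the law at time $t$ of the process started at $x$, and write $\|\mu-\mu'\|=\sup_{E}|\mu(E)-\mu'(E)|$. If the process is ergodic on an irreducible state space $\mathcal S$, with stationary distribution $\pi$, its \emph{convergence rate} is
\[
c_*=\sup\Big\{c\ge0:\ \sup_{t\ge0}e^{ct}\|p_x(t)-\pi\|<\infty\ \text{ for all }x\in\mathcal S\Big\}.
\]
We call $1/c_*$ the \emph{relaxation time}. The prefactor is allowed to depend on $x$, as it must already for $\emptyset\rightleftharpoons\sS$. An upper bound on $c_*$ therefore excludes a faster rate with any prefactor.

\section*{Results}

\subsection*{Preliminaries}

Consider a mass-action network with at most two reactants per reaction. As in \cite{GBK}, let $S_q$ be the matrix whose columns are the stoichiometric vectors of the bimolecular reactions. Define the matrix $A$ and the vector $b$ by writing the contribution of the remaining reactions to $\sum_k\lambda_k(x)\ip{v}{\zeta_k}$ as $x^\T Av+b^\T v$. A \emph{certificate} is a triple $(v,c_1,c_2)$, with $c_1,c_2>0$, such that
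\begin{equation}\label{eq:LP}
v_i\ge1\ \text{ for all } i,\qquad v^\T S_q=0,\qquad (c_2I+A)v\le0,\qquad b^\T v\le c_1 .
\end{equation}
These are the constraints of the first optimization problem for bimolecular networks in \cite{GBK}, with the positive vector $v$ rescaled so that no entry is below one. We call $v_i$ the \emph{weight} of species $i$, and we put
\[
V(x)=\ip vx,\qquad N=c_1/c_2 .
\]

Our guarantee holds under the following weaker condition, which does not assume mass-action kinetics.

\begin{condition}[Inflow--Dissipation Condition, \textbf{ID}]
There are a vector $v$ with all $v_i\ge1$, constants $c_1,c_2>0$, a set $\mathcal I$ of reactions with $\zeta_k\in\N_0^d\setminus\{0\}$, and numbers $\beta_k>0$ for $k\in\mathcal I$, such that for all $x\in\N_0^d$
\[
\lambda_k(x)\le\beta_k\quad(k\in\mathcal I),\qquad
\sum_{k\in\mathcal I}\beta_k\ip v{\zeta_k}\le c_1,\qquad
\sum_{k\notin\mathcal I}\lambda_k(x)\ip v{\zeta_k}\le-c_2V(x).
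\]
\end{condition}

A certificate gives Condition \textbf{ID}, with $\mathcal I$ the set of zeroth-order reactions. The condition also allows bounded regulated production, so it covers the feedback loop, the stochastic switch and the repressilator of \cite{GBK}.

Under Condition \textbf{ID}, the empty state $0$ can be reached from every state. Hence the set $\mathcal S$ of states reachable from $0$ is the only closed irreducible class. It carries a stationary distribution $\pi$, and $\sum_xV(x)\pi(x)\le N$. In particular, the stationary mean number of molecules is at most $N$. These facts, and all the statements below, are proved in the Supplementary Material \textbf{S1} at the end of the paper.

The optimal rate is expressed through the function
\[
G(s)=\exp\Big(N\int_0^s\frac{1-e^{-r}}{r}\,dr\Big).
\]

\begin{proposition}\label{prop:alpha}
For every $N>0$, the equation
\begin{equation}\label{eq:alpha}
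(1-\alpha)\int_0^\infty e^{-s}s^{-\alpha}G(s)\,ds=\int_0^\infty e^{-s}s^{-\alpha}G'(s)\,ds
\end{equation}
has exactly one root $\alpha=\alpha(N)$ in $(0,1)$. As $N\to\infty$, we have $\alpha(N)\sim e^{-\gamma N}/\Gamma(N+1)$.
\end{proposition}

\subsection*{General Results}

\textbf{The optimal rate.} Our first result makes the ergodicity theorem of \cite{GBK} explicit. The bound involves neither the size of the network nor any rate constant, except through $v$, $c_1$ and $c_2$.

\begin{theorem}[Guaranteed rate]\label{thm:rate}
Assume Condition \textbf{ID}. Then for all $x\in\N_0^d$ and $t\ge0$,
\[
\|p_x(t)-\pi\|\le\max\{V(x),N\}\,e^{-c_2\alpha(N)t}.
\]
In particular, $c_*\ge c_2\alpha(N)$.
\end{theorem}

This rate cannot be improved for any value of $N$, even within a narrow class of networks.

\begin{theorem}[Optimality]\label{thm:sharp}
For all $c_1,c_2,\varepsilon>0$, there is a binary network that has a certificate $(v,c_1,c_2)$ with all $v_i\in[1,2+\varepsilon]$, and whose convergence rate satisfies
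\[
c_2\,\alpha(c_1/c_2)\le c_*\le c_2\,\alpha(c_1/c_2)+\varepsilon .
\]
\end{theorem}

The asymptotic value of $\alpha(N)$ has a simple interpretation. Suppose that the total weight jumped up by one at rate $N$ and decayed deterministically at unit relative rate. Its stationary law would be the generalized Dickman distribution \cite{PW}, which gives mass $e^{-\gamma N}/\Gamma(N+1)$ to $[0,1]$. This is the probability that there is not enough weight to form a single molecule.

\medskip
\textbf{The number of species.} The networks in Theorem \ref{thm:sharp} have many species. Let $\tau(N,d)$ be the supremum of $c_2/c_*$ over all binary networks with at most $d$ species, and all their certificates with $c_1/c_2=N$. This is the worst relaxation time, measured in units of the turnover time $1/c_2$. It is nondecreasing in both arguments, and Theorems \ref{thm:rate} and \ref{thm:sharp} say that
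\[
\sup_d\tau(N,d)=\frac1{\alpha(N)}\sim e^{\gamma N}\,\Gamma(N+1).
\]

\begin{theorem}[Molecules and species]\label{thm:species}
There is an absolute constant $C$ such that, for all $N\ge100$ and $d\ge10$,
\[
C^{-1}N\min\{d,\log N\}\le\log\tau(N,d)\le C\,N\min\{d,\log N\}.
\]
\end{theorem}

Explicit forms of the two inequalities are given in Proposition \ref{prop:upper} and Result \ref{res:log}.

\section*{Methods}

We first describe the bound for networks with few species. We then give a way of turning any binary network into a switch, and apply it to three examples.

\subsection*{Results for networks with few species}

Suppose that the inflows of a certified network are turned off. The certificate shows that the network is likely to be empty after a time of order $c_2^{-1}\log V(x)$. When there are few species, the network can also empty in a time that does not depend on $x$, with a probability that is only exponentially small.

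\begin{proposition}[Extinction in bounded time]\label{prop:extinction}
Consider a binary network with $d$ species and a certificate $(v,c_1,c_2)$, and remove its zeroth-order reactions. Started at $x$, the resulting process is at $0$ at time $(5d+8)/c_2$ with probability at least $e^{-V(x)}$.
\end{proposition}

The reason is arithmetic. Degradation is nearly noiseless only if the weight is lost in small steps. Dirichlet's approximation theorem gives a rational vector close to $v$ that is unchanged by all sufficiently small steps. Moving $v$ away from this rational vector amplifies the small steps, changes the others only slightly, and preserves the bimolecular conservation relations. This produces exponential test functions that evolve much faster than $c_2$ suggests.

\begin{proposition}\label{prop:upper}
For all $N\ge1$ and $d\ge1$, we have $\tau(N,d)\le(10d+16)\,e^{(5d+16)N}$.
\end{proposition}

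\subsection*{Two-colored networks}

Take a binary network, which we call the \emph{base network}. In each reaction that has reactants, call the reactant written last the \emph{parent}. The \emph{two-colored version} has two species $\sS^+$ and $\sS^-$ for each base species $\sS$, and the following reactions.
\begin{itemize}
\item Each reaction with reactants is copied, with the same rate constant, for every coloring of its reactants. All products receive the color of the parent.
\item Each zeroth-order reaction is replaced by two copies, one of each color, with half the rate.
\end{itemize}
This is again a binary network, and it is symmetric in the two colors. A certificate of the base network extends to it, with the same $c_1$ and $c_2$, by giving both colors the same weight. The two-colored network remembers its initial color for as long as descendants of the initial molecules dominate the population.

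\subsection*{An extremal switch}

Fix $N>0$, an integer $m\ge2$, and $\kappa>0$. The base species are $\sF$, of weight $1$, and $\sS_0,\dots,\sS_{m+1}$, where $\sS_j$ has weight $1+j/m$. With $\sL$ standing for either $\sF$ or $\sS_0$, the reactions are
\begin{equation}\label{net:extremal}
\begin{gathered}
\emptyset\xrightarrow{N}\sF,\qquad \sL\xrightarrow{1}\emptyset,\qquad
\sS_j\xrightarrow{m+j}\sS_{j-1}\quad(1\le j\le m+1),\\
\sL+\sS_j\xrightarrow{\kappa}\sS_1+\sS_{j-1}\quad(2\le j\le m+1),\\
\sL+\sS_1\xrightarrow{\kappa}\sS_{m+1},\qquad
\sF+\sS_0\xrightarrow{\kappa}\sS_m,\qquad
\sF+\sF\xrightarrow{\kappa}\sS_m .
\end{gathered}
\end{equation}
The bimolecular reactions conserve weight, $Av=-v$, and $b^\T v=N$. Thus $(v,N,1)$ is a certificate for every $\kappa$.

A molecule left alone loses weight in steps of $1/m$, and disappears after a mean time of at most $2$. When $\kappa$ is large, a molecule that reaches weight $1$ is quickly rescued by any heavier one. Each incoming molecule is also quickly recruited, and takes the resident color. In the limit $\kappa\to\infty$, the color is lost only when the entire population has shrunk to one molecule of weight $1$.

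\begin{result}\label{res:extremal}
The two-colored version of \eqref{net:extremal} satisfies
\[
\limsup_{\kappa\to\infty}c_*\le\alpha(N)+\frac{2(N+1)}m .
\]
\end{result}

Theorem \ref{thm:sharp} follows from this result and Theorem \ref{thm:rate}. Take $m$ large, then take $\kappa$ large, and multiply all rate constants by $c_2$.

\subsection*{A switch with logarithmically many species}

Steps of size $1/m$ can be obtained with only $O(\log m)$ species, by sharing out the weight of one molecule along a binary tree. Let $m=2^n$. The base species are $\sF$, $\sP$ and $\sC_0,\dots,\sC_n$. Their weights are $1$, $1+1/m$, and $1+(1+2^j)/m$ for $\sC_j$. The reactions are
\begin{equation}\label{net:log}
\begin{gathered}
\emptyset\xrightarrow{N/2}\sF,\qquad \emptyset\xrightarrow{1/\kappa}\sP,\qquad
\sC_0\xrightarrow{m+2}\sP\xrightarrow{m+1}\sF\xrightarrow{1}\emptyset,\\
\sF+\sC_0\xrightarrow{\kappa^2}2\sP,\qquad \sF+\sP\xrightarrow{\kappa}\sC_n,\\
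\sP+\sC_j\xrightarrow{\kappa}2\sC_{j-1},\qquad \sC_j\xrightarrow{1}\emptyset\qquad(1\le j\le n).
\end{gathered}
\end{equation}
Again the bimolecular reactions conserve weight and $Av=-v$. For $N\ge4$ and $\kappa\ge1$ we have $b^\T v\le N$, so $(v,N,1)$ is a certificate.

\begin{result}\label{res:log}
Let $n\ge2$ and $N\ge4(2^n+1)^2$. The two-colored version of \eqref{net:log} has $2n+6$ species and satisfies
\[
\limsup_{\kappa\to\infty}c_*\le\frac N2\,2^{-(n-1)N/4}.
\]
Consequently, $\tau(N,2n+6)\ge(2/N)\,2^{(n-1)N/4}$.
\end{result}

\subsection*{Lotka--Volterra model}

The general theory of \cite{GBK} assumes the drift-diffusivity Condition \textbf{DD}:
\[
\sum_k\lambda_k(x)\ip v{\zeta_k}\le c_1-c_2V(x),\qquad
\sum_k\lambda_k(x)\ip v{\zeta_k}^2\le c_3+c_4V(x)+c_5V(x)^2 .
\]
Suppose that a mass-action network satisfies it on all of $\N_0^d$, with all $v_i\ge1$ and $c_5=0$. The second inequality forces every reaction of order two or more to conserve weight. The first then gives $b^\T v\le c_1$ and $Av\le-c_2v$, so Theorem \ref{thm:rate} applies.

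If $c_5>0$ is allowed, the constants in Condition \textbf{DD} need not imply any rate. Consider the base network
\begin{equation}\label{net:LV}
\emptyset\xrightarrow{\delta}\sS,\qquad \sS\xrightarrow{\delta}\emptyset,\qquad
\sS\xrightarrow{1}2\sS,\qquad \sS+\sS\xrightarrow{1}\sS .
\end{equation}
Its two-colored version is a two-species instance of the Lotka--Volterra model in \cite{GBK}.

\begin{result}\label{res:LV}
For $0<\delta\le1$, the two-colored version of \eqref{net:LV} is irreducible on $\N_0^2$ and satisfies Condition \textbf{DD} with $v=(1,1)$ and $(c_1,\dots,c_5)=(3,1,1,1,1)$. Its convergence rate tends to $0$ as $\delta\to0$.
\end{result}

\section*{Discussion}

The certificate \eqref{eq:LP} contains more information than was extracted from it in \cite{GBK}. It gives a time after which the network is close to stationarity, and this time is valid for all values of the bimolecular rate constants. For a particular network the bound may be very conservative. Theorem \ref{thm:sharp} shows that a better rate must use information other than $c_1$ and $c_2$. Theorem \ref{thm:species} shows how much the number of species can contribute.

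The examples also bear on the design of molecular memories. A population of independent molecules with Poisson inflow and mean size $N$ is empty with probability $e^{-N}$. One might therefore expect a switch with $N$ molecules to forget within about $e^N$ turnover times. Interactions can extend this time to about $e^{\gamma N}N!$, although they conserve the total weight and leave the equation for its mean unchanged. At $N=10$, these two expressions are about $2\times10^4$ and $10^9$. The gain comes from suppressing the noise in degradation. The noise in the inflow remains, and it sets the limit in Theorem \ref{thm:rate}.

Our constructions use irreversible reactions and a strong separation of time scales, and we have not estimated how large $\kappa$ must be. We have not optimized the constants in Theorem \ref{thm:species}. Finally, the upper bounds on the relaxation time use the fact that the network can become empty. They do not cover networks with conserved species, such as those treated in \cite{CH}.

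\section*{Supplementary Material S1: Proofs}

We rescale time so that $c_2=1$ and $c_1=N$. For a measure $\mu$ we write $\mu(V)=\sum_xV(x)\mu(x)$.

\subsection*{S1.1 Separating the inflows}

Assume Condition \textbf{ID}, and put $w_k=\ip v{\zeta_k}\ge1$ for $k\in\mathcal I$. Let $Q_t$ be the semigroup of the reactions outside $\mathcal I$. The function $V$ has finite sublevel sets, and its drift under these reactions is at most $-V$. Dynkin's formula, stopped on leaving a sublevel set, shows that this process does not explode and that
\begin{equation}\label{eq:Q}
Q_tV\le e^{-t}V .
\end{equation}
Since $V\ge1$ away from $0$, the state $0$ is absorbing for $Q_t$, and $Q_t(x,0)\ge1-e^{-t}V(x)$.

The full process can be built from independent Poisson clocks with rates $\beta_k$, $k\in\mathcal I$. Between rings it follows $Q_t$. When clock $k$ rings, it applies the kernel $J_k$ that moves $x$ to $x+\zeta_k$ with probability $\lambda_k(x)/\beta_k$, and otherwise leaves $x$ fixed. Thus the full process does not explode, it can reach $0$ from every state, and
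\begin{equation}\label{eq:mean}
p_x(t)(V)\le e^{-t}V(x)+N .
\end{equation}
The laws $p_0(t)$ are therefore tight, so the irreducible chain on $\mathcal S$ is positive recurrent. Fatou's lemma gives $\pi(V)\le N$.

\subsection*{S1.2 The constant $\alpha(N)$ and its eigenfunction}

\begin{proof}[Proof of Proposition \ref{prop:alpha}]
We use the classical identity
\begin{equation}\label{eq:Ein}
\int_0^s\frac{1-e^{-r}}r\,dr=\log s+\gamma+\int_s^\infty\frac{e^{-r}}r\,dr .
\end{equation}
It shows that $G$ grows polynomially, so the integrals in \eqref{eq:alpha} converge for $0\le\alpha<1$.

Let $\varphi(s)=(1-e^{-s})/s$, and let $\E_\alpha$ denote expectation under the density proportional to $e^{-s}s^{-\alpha}G(s)$. Equation \eqref{eq:alpha} reads $1-\alpha=N\E_\alpha\varphi$. The right side is positive and continuous. It is nondecreasing in $\alpha$, because its derivative is $N$ times the covariance of the decreasing functions $\varphi(s)$ and $-\log s$. It is less than $1$ at $\alpha=0$, because $\int_0^\infty e^{-s}G'\,ds=\int_0^\infty e^{-s}G\,ds-1$. Hence there is exactly one root in $(0,1)$.

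Write $G'=(G-1)'$ in \eqref{eq:alpha} and integrate by parts. This gives
\begin{equation}\label{eq:alpha2}
\Gamma(2-\alpha)=\alpha\int_0^\infty(G(s)-1)(1+s)\,s^{-1-\alpha}e^{-s}\,ds .
\end{equation}
Let $N\to\infty$. By \eqref{eq:Ein}, we have $G(s)-1=(1+o(1))e^{\gamma N}s^N$ uniformly for $s\ge\sqrt N$. So the integral in \eqref{eq:alpha2} eventually exceeds $\Gamma(N)$, and then $\alpha\le1/\Gamma(N)$.

For $s\le\sqrt N$, both $G(s)-1$ and $e^{\gamma N}s^N$ are at most $Ns(e\sqrt N)^N$. For $G-1$, this follows from $G'\le NG$ and \eqref{eq:Ein}. With either function in the integrand, this range contributes $O(N(e\sqrt N)^N)=o(\Gamma(N))$. The integral in \eqref{eq:alpha2} is therefore
\[
(1+o(1))\,e^{\gamma N}\big(\Gamma(N-\alpha)+\Gamma(N+1-\alpha)\big)\sim e^{\gamma N}\Gamma(N+1).
\]
Since $\Gamma(2-\alpha)\to1$, the asymptotic formula follows.
\end{proof}

The next lemma uses a Laplace representation of the kind familiar from first-passage problems for Ornstein--Uhlenbeck processes with jumps \cite{Hadjiev}.

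\begin{lemma}\label{lem:h}
Let $\alpha=\alpha(N)$. There is a smooth, increasing and concave function $h$ on $[1,\infty)$, with $h(1)=h'(1)=1$, such that
\begin{equation}\label{eq:h}
-zh'(z)+N\big(h(z+1)-h(z)\big)=-\alpha h(z)\qquad(z\ge1).
\end{equation}
Moreover, $1\le h(z)\le z$ and $0\le-zh''(z)\le N+1$.
\end{lemma}

\begin{proof}
Put $\rho(s)=s^{-\alpha}G(s)$ and $g(z)=\int_0^\infty e^{-sz}\rho(s)\,ds$. The function $g$ is smooth, positive and decreasing. Since $(s\rho)'=(1-\alpha)\rho+N(1-e^{-s})\rho$, integration by parts gives
\begin{equation}\label{eq:g}
-zg'(z)=(1-\alpha)g(z)+N\big(g(z)-g(z+1)\big).
\end{equation}
Define $h(z)=1+g(1)^{-1}\int_1^zg$. By \eqref{eq:g}, the two sides of \eqref{eq:h} have the same derivative. They agree at $z=1$, because \eqref{eq:alpha} gives
\[
N\int_1^2g=\int_0^\infty e^{-s}s^{-\alpha}G'(s)\,ds=(1-\alpha)g(1).
\]
The bounds follow from $0<h'\le1$ and \eqref{eq:g}.
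\end{proof}

\subsection*{S1.3 Proof of Theorem \ref{thm:rate}}

Let $\sigma$ be a signed measure on $\N_0^d$ of total mass zero, with Jordan decomposition $\sigma^+-\sigma^-$. Each part has mass $\|\sigma\|$. We say that a pair $(M,W)$ \emph{dominates} $\sigma$ if
\[
\|\sigma\|\le M,\qquad \sigma^+(V)\le W,\qquad\sigma^-(V)\le W .
\]
Suppose that $(M,W)$ dominates $\sigma$. Then:
\begin{enumerate}
\item[(i)] $(M,e^{-t}W)$ dominates $\sigma Q_t$;
\item[(ii)] $(M,W+w_kM)$ dominates $\sigma J_k$;
\item[(iii)] $(\min\{M,W\},W)$ dominates $\sigma$.
\end{enumerate}
The first two statements follow from \eqref{eq:Q}, from $J_kV\le V+w_k$, and from the inequality $(\sigma P)^\pm\le\sigma^\pm P$, which holds for every Markov kernel $P$. For the third, note that $\sigma^+$ and $\sigma^-$ are mutually singular. One of them therefore gives no mass to $0$, and $V\ge1$ on its support.

Let $\sigma_0=\delta_x-\pi$. It is dominated by $(M_0,W_0)$, where $W_0=\max\{V(x),N\}$ and $M_0=\min\{1,W_0\}$. Given the Poisson clocks, let $\sigma_t$ be the image of $\sigma_0$ under the corresponding product of kernels $Q$ and $J_k$ up to time $t$. Averaging over the clocks gives $\E\sigma_t=p_x(t)-\pi$.

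Define $(M_t,W_t)$ from the same clocks. Between rings, let $\dot W=-W$ and $M_t=\min\{M_s,W_t\}$, where $s$ is the time of the last ring, or $s=0$ if there has been none. When clock $k$ rings, add $w_kM$ to $W$ and leave $M$ unchanged. By (i)--(iii), the pair $(M_t,W_t)$ dominates $\sigma_t$. Hence
\[
\|p_x(t)-\pi\|\le\E M_t .
\]

Put $Z_t=W_t/M_t\ge1$. While $Z>1$, we have $\dot M=0$ and $\dot Z=-Z$. While $Z=1$, we have $\dot M=-M$ and $\dot Z=0$. Since $h(1)=h'(1)$, in both cases the right derivative of $Mh(Z)$ is $-MZh'(Z)$. A ring of clock $k$ adds $w_k$ to $Z$. As $h$ is concave and $w_k\ge1$,
\[
h(z+w_k)-h(z)\le w_k\big(h(z+1)-h(z)\big).
\]
Using $\sum_k\beta_kw_k\le N$ and \eqref{eq:h}, we find that the drift of $Mh(Z)$ is
\[
M\Big[-Zh'(Z)+\sum_{k\in\mathcal I}\beta_k\big(h(Z+w_k)-h(Z)\big)\Big]\le-\alpha Mh(Z).
\]
Dynkin's formula applies, because $M\le1$ and $Z$ is bounded by $Z_0$ plus a compound Poisson process with bounded jumps. We conclude that
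\[
\E M_t\le\E\big[M_th(Z_t)\big]\le e^{-\alpha t}M_0h(Z_0)\le e^{-\alpha t}W_0 .
\]
This proves the theorem.\qed

\subsection*{S1.4 Lower bounds on the relaxation time}

We follow lineages, as is usual for voter models \cite{Liggett}. Start a base network in a state $y\ne0$ that is reachable from $0$, and \emph{mark} all the initial molecules. Molecules made by zeroth-order reactions are unmarked. The products of any other reaction are marked exactly when its parent is marked. Let $q(t)$ be the probability that at time $t$ the state is $y$ and all molecules are marked.

\begin{lemma}\label{lem:color}
If the two-colored version is ergodic on the set of states reachable from $0$, then its convergence rate satisfies $c_*\le-t^{-1}\log q(t)$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $y^+$ and $y^-$ be the two colorings of $y$ that use a single color. Both are reachable from $0$. Run the base network, give each inflow event an independent uniformly random color, and let products inherit the color of their parent. Coloring the initial molecules all $+$, or all $-$, gives coupled copies $X^+$ and $X^-$ of the two-colored process, started at $y^+$ and $y^-$. They differ exactly in the colors of the marked molecules.

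Let $f\in[0,1]$ be the fraction of molecules with color $+$, with $f(0)=0$. Then $f(X^+(t))-f(X^-(t))$ is the fraction of marked molecules. Taking expectations gives
\[
q(t)\le\|p_{y^+}(t)-p_{y^-}(t)\|.
\]
The Markov property gives $q(jt)\ge q(t)^j$ for all positive integers $j$. Hence $q(t)^j=O(e^{-cjt})$ as $j\to\infty$, for each $c<c_*$. This implies the claim.
\end{proof}

As $\kappa\to\infty$, both switches reduce to a queue with batch arrivals. Given positive integers $m,\ell_*$ and rates $\nu,r>0$, let $Y$ be the chain on $\{\ell_*,\ell_*+1,\dots\}$ that starts at $\ell_*$ and moves as follows:
\[
\ell\to\ell+m\ \text{ at rate }\nu,\qquad
\ell\to\ell-1\ \text{ at rate }\ell\quad(\ell>\ell_*).
\]
At $\ell_*$ it is killed at rate $r$. Let $\mathcal L$ be its generator, acting on functions that vanish in the killed state.

\begin{lemma}\label{lem:queue}
Suppose that $H>0$, $H(\ell)=O(\ell)$ and $\mathcal LH\ge-\theta H$ for some $\theta>0$. Then
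\[
\limsup_{t\to\infty}t^{-1}\log\Prob(Y_t=\ell_*)\ge-\theta .
\]
\end{lemma}

\begin{proof}
The chain is bounded by $\ell_*$ plus $m$ times a Poisson process of rate $\nu$. This justifies Dynkin's formula, which gives $\E H(Y_t)\ge e^{-\theta t}H(\ell_*)$. By a Chernoff bound, there is a constant $L$ with $\E[Y_t;\,Y_t>Lt]=o(e^{-\theta t})$. So for some $c>0$ and all large $t$,
\[
\Prob(\ell_*\le Y_t\le Lt)\ge c\,e^{-\theta t}/t .
\]
Let $s=\log(2Lt)$. Represent arrivals and killing by independent Poisson clocks, the second of which acts only at $\ell_*$. With probability $e^{-(\nu+r)s}$, neither rings during $[t,t+s]$. The chain then moves as a linear death process stopped at $\ell_*$. From any $\ell\le Lt$, this process reaches $\ell_*$ within time $s$ with probability at least $1-\ell e^{-s}\ge1/2$. Thus $\Prob(Y_{t+s}=\ell_*)\ge e^{-\theta t}t^{-O(1)}$.
\end{proof}

\begin{lemma}\label{lem:fast}
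Consider a base network whose rate constants depend on $\kappa$, and which has a certificate for all large $\kappa$. Let $\cY_\ell$, $\ell\ge\ell_*$, be disjoint finite sets of states, with $\cY_{\ell_*}=\{y\}$ for some $y\ne0$ reachable from $0$. Suppose that the following holds from each state of $\cY_\ell$, when all molecules are marked.
\begin{enumerate}
\item[(a)] The enabled reactions are an \emph{arrival} of rate $\nu$, some \emph{decays} of total rate $\ell$ (of total rate $r$ if $\ell=\ell_*$), and possibly other reactions whose total rate tends to $0$ as $\kappa\to\infty$.
\item[(b)] After an arrival, the process next visits $\bigcup_j\cY_j$ after a delay that tends to $0$ in probability. With probability tending to $1$, it does so in $\cY_{\ell+m}$ and with all molecules marked. If $\ell>\ell_*$, the same holds after a decay, with $\cY_{\ell-1}$ in place of $\cY_{\ell+m}$.
\end{enumerate}
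If $H$ and $\theta$ are as in Lemma \ref{lem:queue}, then the two-colored version satisfies $\limsup_{\kappa\to\infty}c_*\le\theta$.
\end{lemma}

\begin{proof}
Fix $t>0$ and a finite path of $Y$ from $\ell_*$ to $\ell_*$. Consider the event that, by time $t$, the network has passed through exactly the corresponding sets $\cY_\ell$, in the manner described in (b), and is waiting in the last one. By (a) and (b), the probability of this event tends to the probability that $Y$ has followed exactly this path by time $t$. Different paths give disjoint events. Summing over paths and using Fatou's lemma, we get
\[
\liminf_{\kappa\to\infty}q(t)\ge\Prob(Y_t=\ell_*).
\]
By Lemma \ref{lem:color}, $\limsup_\kappa c_*\le-t^{-1}\log\Prob(Y_t=\ell_*)$ for every $t>0$. Lemma \ref{lem:queue} completes the proof.
\end{proof}

In both applications, (b) holds for the same reason. The required transition consists of a bounded number of bimolecular firings. At each of them, the intended reactions have total rate at least $\kappa$, and the total rate of all competing reactions is smaller by a factor $O(1/\kappa)$.

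\begin{proof}[Proof of Result \ref{res:extremal}]
Take $\ell_*=m$, $\nu=N$ and $r=1$. Let $\cY_m$ consist of the state with a single molecule, of species $\sS_0$. It is reachable from $0$ through $2\sF\to\sS_m\to\dots\to\sS_0$. For $\ell>m$, let $\cY_\ell$ be the set of states of weight $\ell/m$ that contain neither $\sF$ nor $\sS_0$. No bimolecular reaction is enabled in any of these states. For $j\ge1$, the species $\sS_j$ decays at a rate equal to $m$ times its weight. So (a) holds.

After an arrival, the state contains one unmarked $\sF$ and at least one marked molecule. Some bimolecular reaction is enabled. Each enabled one consumes the $\sF$, has a marked parent, and leads to $\cY_{\ell+m}$. After a decay with $\ell>m$, either the state already lies in $\cY_{\ell-1}$, or it contains exactly one $\sS_0$ together with some molecules $\sS_j$, $j\ge1$. In the second case some bimolecular reaction is enabled, and each enabled one leads to $\cY_{\ell-1}$. So (b) holds.

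Let $H(\ell)=h(\ell/m)$, with $h$ from Lemma \ref{lem:h}. Equation \eqref{eq:h} at $z=1$ gives $\mathcal LH(m)=-\alpha H(m)$. For $\ell>m$ put $z=\ell/m$, so that $z-1/m\ge1$. Concavity and the bound on $h''$ give
\begin{align*}
\ell\big(H(\ell-1)-H(\ell)\big)&\ge-zh'(z-1/m)\\
&\ge-zh'(z)-\frac zm\cdot\frac{N+1}{z-1/m}\ \ge\ -zh'(z)-\frac{2(N+1)}m .
\end{align*}
By \eqref{eq:h} and $H\ge1$, we obtain $\mathcal LH\ge-(\alpha+2(N+1)/m)H$. Now apply Lemma \ref{lem:fast}.
\end{proof}

\begin{proof}[Proof of Result \ref{res:log}]
Take $\ell_*=r=(m+1)^2$ and $\nu=N/2$. In units of $1/m$, the species $\sP$ and $\sC_0$ have weights $m+1$ and $m+2$. For each $\ell\ge\ell_*$, there is exactly one state $y_\ell$ of weight $\ell/m$ that consists of copies of $\sP$ and at most $m$ copies of $\sC_0$. Its number of copies of $\sC_0$ is the residue of $\ell$ modulo $m+1$. Let $\cY_\ell=\{y_\ell\}$. The state $y_{\ell_*}$ consists of $m+1$ copies of $\sP$, and is reachable from $0$. No bimolecular reaction is enabled in $y_\ell$. So (a) holds, with $\emptyset\to\sF$ as the arrival.

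We now check (b). The decay $\sC_0\to\sP$ leads directly to $y_{\ell-1}$. An arrival, or the decay $\sP\to\sF$, creates one $\sF$, and there are two cases.
\begin{itemize}
\item If $\sC_0$ is present, then $\sF+\sC_0\to2\sP$ fires next with probability tending to $1$.
\item If $\sC_0$ is absent, then $y_\ell$ had at least $m+1$ copies of $\sP$, and at least $m$ of them remain. The reaction $\sF+\sP\to\sC_n$ uses one. It is followed by $m-1$ reactions of the form $\sP+\sC_j\to2\sC_{j-1}$. In any order, these use $m-1$ further copies of $\sP$ and end with $m$ copies of $\sC_0$.
\end{itemize}
In both cases every parent is marked, and the final state consists of copies of $\sP$ and at most $m$ copies of $\sC_0$. By conservation of weight, it is $y_{\ell+m}$ after an arrival and $y_{\ell-1}$ after a decay.

Put $a=N/4$, so that $\nu=2a$ and $a\ge\ell_*\ge m$. Define
\[
f(\ell)=\prod_{j=\ell_*}^{\ell}\frac j{j+a},\qquad H=1-f .
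\]
Identify the killed state with $\ell_*-1$, where $f=1$ and $H=0$. Since $\ell(f(\ell-1)-f(\ell))=af(\ell)$, we have
\[
\mathcal LH(\ell)=-af(\ell)+2a\big(f(\ell)-f(\ell+m)\big)\qquad(\ell\ge\ell_*).
\]
If $\ell\le m(a-1)$, then $f(\ell)/f(\ell+m)\ge1+ma/(\ell+m)\ge2$, and so $\mathcal LH(\ell)\ge0$. If $\ell>m(a-1)$, then
\[
f(\ell)\le\exp\Big(-\sum_{j=\ell_*}^\ell\frac a{j+a}\Big)\le\Big(\frac{\ell_*+a}{\ell+1+a}\Big)^a\le\Big(\frac2m\Big)^a\le\frac12,
\]
and so $\mathcal LH(\ell)\ge-af(\ell)\ge-2a(2/m)^aH(\ell)$. Lemma \ref{lem:fast} applies with $\theta=2a(2/m)^a=(N/2)\,2^{-(n-1)N/4}$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:LV}]
Each species has an inflow and an outflow, so the chain is irreducible on $\N_0^2$. With $j=x_1+x_2\in\N_0$, the two sums in Condition \textbf{DD} are
\[
\delta+(1-\delta)j-j(j-1)\le3-j,\qquad \delta+(1+\delta)j+j(j-1)\le1+j+j^2 .
\]
In particular, the chain is ergodic \cite{GBK,MT93}. Apply Lemma \ref{lem:color} with $y$ a single molecule. Let $q_0(t)$ be the probability that the birth--death chain on $\{1,2,\dots\}$, with birth rate $j$ and death rate $j(j-1)$, is at $1$ at time $t$ when started there. Summing over finite paths gives $\liminf_{\delta\to0}q(t)\ge q_0(t)$. Hence $\limsup_{\delta\to0}c_*\le-t^{-1}\log q_0(t)$ for all $t>0$. The birth--death chain is positive recurrent, so $q_0(t)$ has a positive limit. Let $t\to\infty$.
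\end{proof}

\subsection*{S1.5 Networks with few species}

We use Dirichlet's theorem \cite{Schmidt} in the following form. For every $v\in\R^d$ and every positive integer $L$, there are an integer $1\le D\le L^d$ and a vector $\xi\in\Z^d$ such that $|Dv_i-\xi_i|\le1/L$ for all $i$. The use of such approximations to preserve linear relations with small integer coefficients goes back to Frank and Tardos \cite{FT}.

\begin{lemma}\label{lem:dirichlet}
Let $v\in[1,\infty)^d$, and let $R\ge2$ be an integer. There is a vector $u$ with $v/2\le u\le2v$ such that, for all $\zeta\in\Z^d$ with $\sum_i|\zeta_i|\le4$:
\begin{enumerate}
\item[(i)] if $\ip v\zeta=0$, then $\ip u\zeta=0$;
\item[(ii)] $1-e^{-s\ip u\zeta}\le Rs\ip v\zeta$ for all $s\ge6R(16R)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D$ and $\xi$ from Dirichlet's theorem with $L=16R$. Put $\varepsilon=v-\xi/D$ and $u=v+(R-1)\varepsilon$. Then $|u_i-v_i|\le1/16$, which gives the bounds on $u$. Also $|\ip\varepsilon\zeta|\le1/(4RD)$.

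If $\ip\xi\zeta=0$, then $\ip u\zeta=R\ip v\zeta$. This gives (i), and (ii) follows from $1-e^{-y}\le y$.

If $\ip\xi\zeta\ne0$, then
\[
|\ip v\zeta|\ge\frac3{4D},\qquad|\ip u\zeta-\ip v\zeta|\le\frac1{4D}\le\frac13|\ip v\zeta| ,
\]
so (i) is vacuous. When $\ip v\zeta>0$, the left side of (ii) is at most $\frac43s\ip v\zeta\le Rs\ip v\zeta$. When $\ip v\zeta<0$, put $y=s|\ip v\zeta|$. Since $s\ge6RD$, we have $y\ge9R/2$. The left side of (ii) is then at most $1-e^{2y/3}\le-2y^2/9\le-Ry$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extinction}]
Write $E_w(x)=e^{-\ip wx}$, and let $\mathbb A_0$ be the generator of $Q_t$. Every stoichiometric vector of a binary network satisfies $\sum_i|\zeta_i|\le4$. Take $R$ and $u$ as in Lemma \ref{lem:dirichlet}, and let $s\ge6R(16R)^d$. By (i), the bimolecular reactions do not change $E_{su}$. Applying (ii) to the unimolecular reactions gives
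\[
\mathbb A_0E_{su}(x)\ge-Rs\,(x^\T Av)\,E_{su}(x)\ge\frac R2\,s\ip ux\,E_{su}(x).
\]
Let $X$ be the process without inflows. The inequality above holds for all larger values of $s$ as well, so $\exp(-se^{Rt/2}\ip u{X(t)})$ is a local submartingale. It is bounded, hence a submartingale, and
\begin{equation}\label{eq:flow}
Q_tE_{se^{Rt/2}u}\ge E_{su}\qquad(t\ge0).
\end{equation}

For $j\ge1$, put
\[
a_j=(16\cdot2^j)^{d+1},\qquad t_j=2^{1-j}(d+3)\log2 .
\]
Apply \eqref{eq:flow} with $R=2^j$, $s=a_j/2=8R(16R)^d$ and $t=t_j$. Then $se^{Rt/2}=2a_{j+1}$. Since $v/2\le u\le2v$, we get
\[
Q_{t_j}E_{a_{j+1}v}\ge Q_{t_j}E_{2a_{j+1}u}\ge E_{a_ju/2}\ge E_{a_jv}.
\]
For $t_0=\log a_1=5(d+1)\log2$, Jensen's inequality and \eqref{eq:Q} give $Q_{t_0}E_{a_1v}\ge E_v$. Composing these inequalities yields
\[
Q_{t_0+\dots+t_j}E_{a_{j+1}v}\ge E_v\qquad\text{for all }j .
\]
The total time is at most $\sum_{j\ge0}t_j=(7d+11)\log2\le5d+8$. The state $0$ is absorbing, and $E_{av}\le\mathbf 1_{\{0\}}+e^{-a}$ for $a>0$. Therefore $Q_{5d+8}(x,0)\ge e^{-V(x)}-e^{-a_{j+1}}$. Let $j\to\infty$.
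\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We adapt the weighted-norm argument of Hairer and Mattingly \cite{HM}. Let $T=5d+8$, and let $P$ be the transition kernel of the full process at time $T$. The inflows have total rate at most $N$. Proposition \ref{prop:extinction} and \eqref{eq:mean} therefore give
\[
P(x,0)\ge e^{-NT-V(x)},\qquad PV\le V/2+N .
\]
Let $\sigma\ne0$ be a signed measure of total mass zero. Put $M=\|\sigma\|$ and $W=\max\{\sigma^+(V),\sigma^-(V)\}$, and assume that $W<\infty$. Let $M'$ and $W'$ be the same quantities for $\sigma P$. By Jensen's inequality, both $\sigma^+P$ and $\sigma^-P$ give mass at least $Me^{-NT-W/M}$ to $0$. Hence
\[
M'\le M\big(1-e^{-NT-W/M}\big),\qquad W'\le W/2+NM .
\]
Put $\eta=\frac12e^{-(T+8)N}\le\frac14$. If $W\ge8NM$, then $M'\le M$ and $W'\le\frac34W-NM$. If $W<8NM$, then $M'\le(1-2\eta)M$. In both cases,
\[
M'+\frac\eta NW'\le(1-\eta)\Big(M+\frac\eta NW\Big).
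\]
Iterate this inequality from $\sigma=\delta_x-\pi$. Since $\|p_x(t)-\pi\|$ is nonincreasing in $t$, we obtain $c_*\ge\eta/T$. Finally, $T/\eta=(10d+16)e^{(5d+16)N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:species}]
Proposition \ref{prop:upper} gives $\log\tau(N,d)=O(dN)$. Theorem \ref{thm:rate} and Proposition \ref{prop:alpha} give $\log\tau(N,d)=O(N\log N)$ for large $N$, uniformly in $d$. By monotonicity in $N$, this extends to all $N\ge100$. This proves the upper bound.

For the lower bound, take
\[
n=\min\Big\{\Big\lfloor\frac{d-6}2\Big\rfloor,\ \Big\lfloor\log_2\Big(\frac{\sqrt N}2-1\Big)\Big\rfloor\Big\}.
\]
For $d\ge10$ and $N\ge100$, we have $n\ge2$, and $n-1$ is at least an absolute positive constant times $\min\{d,\log N\}$. Also $2n+6\le d$ and $4(2^n+1)^2\le N$. Result \ref{res:log} then gives
\[
\log\tau(N,d)\ge\frac{(n-1)N}4\log2-\log\frac N2\ge\frac{(n-1)N}8\log2 .\qedhere
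\]
\end{proof}

\end{document}
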